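# INTERPOLATION OF THE PERTURBATION MAP IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Preface

In a convex vector optimization problem with parameters, convex combinations of efficient solutions found at some parameter values are feasible at intermediate values. This paper asks how many values are needed if such combinations are to match or dominate every efficient point, at every parameter in a cube, up to an error $\varepsilon$. The feasible sets in the objective space are assumed nonempty, compact and uniformly bounded on a larger cube, and the values may be chosen to suit the problem.

With $m$ parameters and $p$ objectives, the worst-case number has order $\varepsilon^{-(2m+p-1)/4}$ if $p\le 2m$, and order $\varepsilon^{-m}$ if $p\ge 2m+2$. If $p=2m+1$, it is smaller than $\varepsilon^{-m}$ by a factor lying between two positive powers of $\log(1/\varepsilon)$. In this last case the exact order is obtained for $m=1$. The lower bounds hold already for linear problems.

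## Contents

1. Introduction
2. Assumptions and preliminary results
3. Upper bounds for the number of parameter values
4. Lower bounds for the number of parameter values
5. The critical number of objectives
6. Conclusion

References

## 1. Introduction

Let $P$ be a pointed closed convex cone in $R^p$. For $u\in R^m$, consider the problem

$$P\text{-minimize } f(x,u)\quad\text{subject to } x\in X(u)\subset R^n. \tag{1.1}$$

Following Tanino [13], write

$$Y(u)=\{f(x,u)\mid x\in X(u)\},\qquad W(u)=\mathrm{Min}_P\,Y(u),\qquad F(u)=Y(u)+P .$$

The set $W(u)$ is the efficient frontier, and $W$ is the perturbation map. When $X$ has a convex graph and $f$ is $P$-convex, the graph of $F$ is convex ([13], Proposition 2.1). Tanino used this fact to study the semicontinuity and the contingent derivative of $W$ at one parameter.

The same fact has a global use. Suppose that (1.1) has been solved at the points of a finite set $S$, and put

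$$F_S(u)=\Big\{\sum_i\alpha_iy^i \,\Big|\, u^i\in S,\ y^i\in W(u^i),\ \alpha_i\ge0,\ \sum_i\alpha_i=1,\ \sum_i\alpha_iu^i=u\Big\}+P. \tag{1.2}$$

Then $F_S(u)\subset F(u)$. Each point of $F_S(u)$ is matched or dominated by a feasible decision, namely the corresponding combination of the known efficient decisions. On the cube $U=[-1,1]^m$, the error of this interpolation is

$$e(S)=\sup_{u\in U}\ \sup_{y\in W(u)}\mathrm{dist}(y,F_S(u)), \tag{1.3}$$

where the distance to the empty set is $+\infty$. Our question is how large $S$ must be for $e(S)\le\varepsilon$. Let $N(\varepsilon)$ be the least size of such a set $S\subset U$, in the worst case over the convex problems normalized as in Section 2.

For one objective this is the approximation of a convex value function, and the order is $\varepsilon^{-m/2}$. It follows from the polytope approximation theorems of Dudley [5] and of Bronshtein and Ivanov [4]; see Rote [12] and Bemporad and Filippi [3] for algorithms. The approximation of a single frontier is also well studied, for example in [10].

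For a family of frontiers, existing methods lead to two bounds. Interpolation of a Lipschitz set-valued map on a grid (see [6]) uses $O(\varepsilon^{-m})$ values. Approximation of the graph of $F$ by a polytope as in [4] uses $O(\varepsilon^{-(m+p-1)/2})$ values. Neither chooses the parameters so that one value serves many parts of the frontier.

We prove that

$$N(\varepsilon)\asymp\varepsilon^{-(2m+p-1)/4}\quad(p\le2m),\qquad N(\varepsilon)\asymp\varepsilon^{-m}\quad(p\ge2m+2). \tag{1.4}$$

Thus each objective after the first adds $1/4$ to the exponent, until the cost of a grid is reached. The new exponent is smaller than both earlier ones whenever $2\le p\le2m$. For $p=2m+1$ a logarithmic saving remains. With one parameter the orders are

$$\varepsilon^{-1/2},\qquad \varepsilon^{-3/4},\qquad \frac1{\varepsilon\log(1/\varepsilon)},\qquad\varepsilon^{-1}$$

for one, two, three, and at least four objectives. For $m\ge2$ and $p=2m+1$, the exact power of the logarithm is left open.

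Several ideas are borrowed. The scalarization by reference points on a sphere comes from [4] and [5]. The balancing of large caps against small ones by polarity is due to Arya, da Fonseca and Mount [2], who used it to bound the number of facets of an approximating polytope. Here it is applied to the caps of many functions at once, which must be met by a common set of parameters. Completing a random sample is the alteration method [1].

Lemma 4.1 is a Cantor construction in the spirit of Whitney [14]. Lemma 5.1 is related to the quantitative Sard theorem of Yomdin [15], whose volume estimate contains no logarithm. A connection between convex surfaces and Sard-type questions was developed by Pavlica and Zajíček [11].

## 2. Assumptions and preliminary results

The following two assumptions are in force throughout. The first is that of [13].

**Convexity Assumption (CA).** The graph of $X$ is convex, and $f$ is $P$-convex in $(x,u)$.

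**Boundedness Assumption (BA).** For every $u\in[-2,2]^m$, the set $Y(u)$ is a nonempty compact subset of the closed unit ball $B$ of $R^p$.

In the definition of $N(\varepsilon)$, the integer $m\ge1$ and the cone $P\subset R^p$ are fixed, while $n$, $X$ and $f$ are arbitrary subject to (CA) and (BA). The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $m$, $p$ and $P$. We take $0<\varepsilon<1$ and write $\ell=\log(1/\varepsilon)$. The norm $|\cdot|$ is Euclidean, and $\#S$ is the cardinality of $S$.

Since $P$ is pointed and closed, some linear function is positive on $P\setminus\{0\}$. Minimizing it over $Y(u)\cap(y-P)$, for $y\in Y(u)$, shows that

$$F(u)=W(u)+P\qquad(u\in[-2,2]^m). \tag{2.1}$$

Consequently $e(S)$ is the supremum over $u\in U$ of the Hausdorff distance between $F_S(u)$ and $F(u)$.

For $u\in[-2,2]^m$ and $z\in R^p$, put

$$K(u)=F(u)\cap B,\qquad g(u,z)=\tfrac12\,\mathrm{dist}(z,K(u))^2 .$$

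The map $K$ has a convex graph and nonempty compact values, and $W(u)\subset K(u)\subset W(u)+P$.

**Definition 2.1.** A function $h:U\to R$ is *admissible* if it is convex and $|h(u)-h(u')|\le6\|u-u'\|_1$. For such a function, and for $\lambda\in R^m$ and $\eta>0$, let

$$\Gamma(u,\lambda)=h(u)-\langle\lambda,u\rangle-\min_{v\in U}\,\big(h(v)-\langle\lambda,v\rangle\big),\qquad C(\lambda,\eta)=\{u\in U\mid\Gamma(u,\lambda)\le\eta\}.$$

We call $C(\lambda,\eta)$ a *cap*. A finite set $S\subset U$ is an *$\varepsilon$-transversal* for $h$ if it meets $C(\lambda,\varepsilon)$ for every $\lambda\in R^m$.

**Lemma 2.1.** The function $g$ is convex in $(u,z)$, and $g(u,z)-\frac12|z|^2$ is concave in $z$. If $|z|=3$, then $g(\cdot,z)$ is admissible on $U$.

(Proof). Since $K$ has a convex graph, $\mathrm{dist}(z,K(u))$ is convex in $(u,z)$; compare [13], Lemma 2.2. Hence so is its square. Next,
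$$g(u,z)-\tfrac12|z|^2=\min_{y\in K(u)}\big(\tfrac12|y|^2-\langle z,y\rangle\big)$$
is concave in $z$. Finally, $2\le g(u,z)\le8$ on $[-2,2]^m$ when $|z|=3$. A convex function on $[-2,2]$ with oscillation at most $6$ is $6$-Lipschitz on $[-1,1]$. Apply this in each coordinate. ∎

Put $\Lambda=[-6,6]^m$. We identify each facet of $U$ with $[-1,1]^{m-1}$; for $m=1$ a facet is a point and is its own transversal.

**Lemma 2.2.** Let $h$ be admissible.

(1) For $\lambda\in\Lambda$, the cap $C(\lambda,\varepsilon)$ contains an axis-parallel cube of side $\varepsilon/(12m)$.

(2) Suppose that $S$ meets $C(\lambda,\varepsilon)$ for all $\lambda\in\Lambda$, and contains an $\varepsilon$-transversal for the restriction of $h$ to each facet. Then $S$ is an $\varepsilon$-transversal for $h$.

(3) There is a grid with $O(\varepsilon^{-m})$ points which is an $\varepsilon$-transversal for all admissible functions.

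(Proof). For $\lambda\in\Lambda$, the function $\Gamma(\cdot,\lambda)$ is $12$-Lipschitz for $\|\cdot\|_1$. Any cube of the stated size in $U$ containing a zero of this function therefore lies in the cap. This proves (1).

If $|\lambda_i|>6$, then $h-\langle\lambda,\cdot\rangle$ attains its minimum on the facet $u_i=\mathrm{sign}\,\lambda_i$. The corresponding cap of the restriction is then contained in $C(\lambda,\varepsilon)$, which proves (2).

For (3), take a uniform grid of mesh at most $\varepsilon/(12m)$ containing the vertices of $U$, and use (1), (2) and induction on the dimension. ∎

Fix a maximal subset $Z$ of the sphere $|z|=3$ whose points have mutual distances at least $\sqrt\varepsilon$. Then

$$\#Z\lesssim\varepsilon^{-(p-1)/2}, \tag{2.2}$$

and every point of the sphere lies within $\sqrt\varepsilon$ of $Z$.

**Proposition 2.1.** If $S$ is an $\varepsilon$-transversal for $g(\cdot,z)$ for every $z\in Z$, then $e(S)\le2\varepsilon$.

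(Proof). Let $K_S$ be the map whose graph is the convex hull of $\bigcup_{s\in S}\{s\}\times K(s)$. Its values are compact and convex, and $K_S(u)\subset K(u)\cap F_S(u)$.

a) We first show that

$$\tfrac12\,\mathrm{dist}(z,K_S(u))^2\le g(u,z)+\varepsilon\qquad(u\in U,\ z\in Z). \tag{2.3}$$

Fix $z$, put $h=g(\cdot,z)$, and let

$$\check h(u)=\min\Big\{\sum_{s\in S}\alpha_sh(s)\,\Big|\,\alpha_s\ge0,\ \sum\alpha_s=1,\ \sum\alpha_ss=u\Big\},$$

with value $+\infty$ outside the convex hull of $S$. This is a proper closed convex function. If $\check h(u)>h(u)+\varepsilon$, it has an affine minorant $a$ with $a(u)>h(u)+\varepsilon$. For the slope $\lambda$ of $a$ and every $s\in S$,
$$\Gamma(s,\lambda)\ge(h-a)(s)-(h-a)(u)>\varepsilon,$$
contrary to the hypothesis. Hence $\check h\le h+\varepsilon$ on $U$. Combining the projections of $z$ onto the sets $K(s)$ with the optimal weights $\alpha_s$ gives (2.3). In particular, $K_S(u)$ is nonempty.

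b) Let $y\in K(u)\setminus K_S(u)$, and let $y'$ be its projection onto $K_S(u)$. Put $\eta=|y-y'|$ and $\nu=(y-y')/\eta$. The ray from $y$ in the direction $\nu$ meets the sphere at a point $z^0$ with $|z^0-y|\ge2$. Choose $z\in Z$ with $|z-z^0|\le\sqrt\varepsilon$, and put $\sigma=\langle\nu,z-y\rangle\ge1$. Then

$$\mathrm{dist}(z,K_S(u))\ge\langle\nu,z-y'\rangle=\sigma+\eta,\qquad 2g(u,z)\le|z-y|^2\le\sigma^2+\varepsilon .$$

By (2.3), $(\sigma+\eta)^2\le\sigma^2+3\varepsilon$, so $\eta\le3\varepsilon/2$. Since $W(u)\subset K(u)$ and $K_S(u)\subset F_S(u)$, the assertion follows. ∎

## 3. Upper bounds for the number of parameter values

By Proposition 2.1, it suffices to find one transversal for many convex functions. We shall see that the cost grows only like the square root of their number.

We use John's theorem [9]: for a convex body $C\subset R^m$ there are a point $b$ and an ellipsoid $E$ centered at the origin with $b+E\subset C\subset b+mE$. In this paper the polar of a set $A$ is $A^\circ=\{\xi\mid\langle\xi,v\rangle\le1\text{ for all }v\in A\}$. Put $\Lambda'=[-8m,8m]^m$.

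**Lemma 3.1.** Let $h$ be admissible, let $\lambda\in\Lambda$, and put

$$C=C(\lambda,\varepsilon),\qquad T=\lambda+\frac\varepsilon8\,(C-C)^\circ .$$

Then $T\subset\Lambda'$ and $\mathrm{vol}\,T\cdot\mathrm{vol}\,C\asymp\varepsilon^m$. Moreover, there is a point $\bar u\in C$, called the *center* of $C$, with the following properties:

(1) $\bar u+\frac1{8m}(C-C)\subset C$;

(2) for every $\lambda'\in T$, we have $\bar u\in C(\lambda',\varepsilon/2)\subset C$ and $\mathrm{vol}\,C(\lambda',\varepsilon/2)\ge4^{-m}\,\mathrm{vol}\,C$.

(Proof). By Lemma 2.2 (1), every $\xi\in T-\lambda$ satisfies $\|\xi\|_1\le3m/2$. Hence $T\subset\Lambda'$. Take $b$ and $E$ from John's theorem. Then $2E\subset C-C\subset2mE$, so

$$\frac\varepsilon{16m}E^\circ\subset T-\lambda\subset\frac\varepsilon{16}E^\circ. \tag{3.1}$$

The product $\mathrm{vol}\,E\cdot\mathrm{vol}\,E^\circ$ depends only on $m$, which gives the volume estimate.

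Let $\Gamma(u^*,\lambda)=0$, and put
$$C^-=\tfrac34u^*+\tfrac14C,\qquad \bar u=\tfrac34u^*+\tfrac14b.$$
Then $\bar u+\frac1{8m}(C-C)\subset\bar u+\frac14E\subset C^-\subset C$. This proves (1).

For $\lambda'\in T$, put $a(u)=\Gamma(u,\lambda)-\langle\lambda'-\lambda,u-u^*\rangle$, so that $\Gamma(\cdot,\lambda')=a-\min_Ua$. On $C$ we have $|a-\Gamma(\cdot,\lambda)|\le\varepsilon/8$. If $u\in U\setminus C$, the segment $[u^*,u]$ contains a point $u'$ with $\Gamma(u',\lambda)=\varepsilon$. Since $a(u^*)=0$, convexity gives $a(u)\ge a(u')\ge7\varepsilon/8$. It follows that $-\varepsilon/8\le\min_Ua\le0$.

Thus $\Gamma(\cdot,\lambda')\ge7\varepsilon/8$ outside $C$. On $C^-$, convexity gives $\Gamma(\cdot,\lambda)\le\varepsilon/4$, and hence $\Gamma(\cdot,\lambda')\le\varepsilon/2$. Therefore $C^-\subset C(\lambda',\varepsilon/2)\subset C$, which proves (2). ∎

Given admissible functions $h_1,\dots,h_L$ and a finite set $S_0\subset U$, we enlarge $S_0$ as follows.

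**Completion procedure.** As long as some cap $C(\lambda,\varepsilon)$ with $\lambda\in\Lambda$, of one of the functions, misses the current set, choose such a cap and add its center to the set.

Denote by $C_j$, $T_j$ and $u^j$ the cap, its associated set $T$, and the center at step $j$. By construction,

$$C_j\cap S_0=\emptyset,\qquad u^i\notin C_j\quad(i<j). \tag{3.2}$$

If steps $i<j$ concern the same function, then

$$T_i\cap T_j=\emptyset . \tag{3.3}$$

Indeed, a common point $\lambda'$ would give $u^i\in C(\lambda',\varepsilon/2)\subset C_j$. Since $T_j\subset\Lambda'$ and $\mathrm{vol}\,T_j\gtrsim\varepsilon^m$, the procedure stops after finitely many steps.

**Lemma 3.2.** For each integer $M\ge1$ and each $\delta\ge0$, there is a set $S_0$ with at most $M$ points such that every run of the procedure satisfies

$$\#\{j\mid\mathrm{vol}\,C_j\ge\delta\}\lesssim\frac{L\,\varepsilon^{-m}}{M}\exp\Big(-\frac{M\delta}{2\cdot8^m}\Big). \tag{3.4}$$

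(Proof). Let $v_k(\lambda)$ be the volume of the cap $C(\lambda,\varepsilon/2)$ of $h_k$. Let $\chi_k(\lambda)=1$ if this cap misses $S_0$ and $v_k(\lambda)\ge4^{-m}\delta$, and let $\chi_k(\lambda)=0$ otherwise. Both functions are measurable.

Suppose that step $j$ concerns $h_k$ and that $\mathrm{vol}\,C_j\ge\delta$. By Lemma 3.1 and (3.2), we have $\chi_k=1$ and $v_k\ge4^{-m}\mathrm{vol}\,C_j$ on $T_j$. Hence $\int_{T_j}v_k\chi_k\,d\lambda\gtrsim\varepsilon^m$, and (3.3) yields

$$\#\{j\mid\mathrm{vol}\,C_j\ge\delta\}\lesssim\varepsilon^{-m}\sum_{k=1}^L\int_{\Lambda'}v_k\chi_k\,d\lambda . \tag{3.5}$$

The right-hand side depends on $S_0$ but not on the run.

Now let $S_0$ consist of $M$ independent uniform points of $U$. A cap of volume $v$ is missed with probability at most $\exp(-2^{-m}Mv)$, and

$$v\exp(-2^{-m}Mv)\le\frac{2^{m+1}}M\exp(-2^{-m-1}Mv).$$

Since $\chi_k$ vanishes unless $v_k\ge4^{-m}\delta$, the expectation of the right-hand side of (3.5) satisfies the bound in (3.4). So does its value for some choice of $S_0$. ∎

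**Theorem 3.1.** Any $L$ admissible functions on $U$ have a common $\varepsilon$-transversal $S$ with

$$\#S\lesssim\sqrt L\;\varepsilon^{-m/2}.$$

(Proof). Apply Lemma 3.2 with $\delta=0$ and $M=\lceil\sqrt L\,\varepsilon^{-m/2}\rceil$. The completed set has $O(M)$ points and meets all caps $C(\lambda,\varepsilon)$ with $\lambda\in\Lambda$. By induction on $m$, the restrictions to each facet have a common transversal with $O(\sqrt L\,\varepsilon^{-(m-1)/2})$ points. Add these points and apply Lemma 2.2 (2). ∎

**Theorem 3.2.** We have

$$N(\varepsilon)\lesssim\min\{\varepsilon^{-m},\ \varepsilon^{-(2m+p-1)/4}\}.$$

(Proof). Apply Lemma 2.2 (3), or Theorem 3.1 with $L=\#Z$, to the functions $g(\cdot,z)$, $z\in Z$. By (2.2) and Proposition 2.1, this gives the bound for $N(2\varepsilon)$. Then replace $\varepsilon$ by $\varepsilon/2$. ∎

**Remark 3.1.** It is essential that $S$ may depend on the problem. Take $P=R_+$, $X(u)=\{0\}$ and $f(x,u)=|u-u^0|/(3\sqrt m)$, with $u^0\in U$. Then $e(S)\ge\mathrm{dist}(u^0,S)/(3\sqrt m)$. A set $S$ serving all these scalar problems therefore has $\#S\gtrsim\varepsilon^{-m}$.

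## 4. Lower bounds for the number of parameter values

We construct a polyhedral graph with many vertices, each of which can be recovered only by solving the problem very near its own parameter. Put $k=p-1$.

**Lemma 4.1.** Let $k\ge1$, $l\ge1$ and $q=2^{kl}$, and put

$$D_l=\sum_{s=1}^l2^{m(l-s+1)+ks/2}.$$

There is a map $\varphi:\{0,\dots,q-1\}^m\to[0,D_l]^k$ such that $|\varphi(i)-\varphi(j)|^2\ge\|i-j\|_\infty$ for all $i,j$.

(Proof). We use induction, starting from a single point with $l=0$ and $D_0=0$. Divide the index cube into $2^{km}$ subcubes of side $2^{k(l-1)}$. Map each of them into its own cube of side $D_{l-1}$ in $R^k$, using the preceding map.

Arrange these $(2^m)^k$ cubes in a grid with gaps of width $\sqrt q$. They fit in a cube of side $2^m(D_{l-1}+\sqrt q)=D_l$. Indices from different subcubes have images at squared distance at least $q\ge\|i-j\|_\infty$. ∎

Summing the series gives

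$$D_l\asymp2^{ml}\ \ (k<2m),\qquad D_l\asymp l\,2^{ml}\ \ (k=2m),\qquad D_l\asymp2^{kl/2}\ \ (k>2m). \tag{4.1}$$

For $k=0$ we put $q=1$, $\varphi=0$ and $D_l=2^{ml}$. In every case $D_l\ge\sqrt q$, and $D_{l+1}/D_l$ is bounded. Define

$$\Phi(\varepsilon)=\begin{cases}\varepsilon^{-(2m+p-1)/4}&\text{if }p\le2m,\\ (\varepsilon\ell)^{-m}&\text{if }p=2m+1,\\ \varepsilon^{-m}&\text{if }p\ge2m+2.\end{cases}$$

**Theorem 4.1.** For every sufficiently small $\varepsilon$ there is a linear problem, with the parameter in the right-hand side, which satisfies (CA) and (BA) and has the following property. Every finite $S\subset[-2,2]^m$ with $e(S)\le\varepsilon$ satisfies $\#S\gtrsim\Phi(\varepsilon)$.

(Proof). a) Fix $l$, and put $D=D_l$ and $r=\lceil D/\sqrt q\rceil$. For $v=(a,i)$, with $a\in\{0,\dots,r-1\}^m$ and $i\in\{0,\dots,q-1\}^m$, let

$$u^v=\frac1r\Big(a+\frac i{2q}\Big)\in[0,1]^m,\qquad\xi^v=\frac{\varphi(i)}D\in[0,1]^k .$$

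Call these $(qr)^m$ indices *inner*. Their parameters have mutual distances at least $t=1/(2qr)$ in the maximum norm. Add $2^m$ further indices, for which $u^v$ runs over the vertices of $[-2,2]^m$ and $\xi^v=0$.

For an inner index $v$ and any index $w$, we claim that

$$|u^w-u^v|^2+|\xi^w-\xi^v|^2\ge\frac1{2r}\|u^w-u^v\|_\infty . \tag{4.2}$$

If $w$ is not inner, or has a different component $a$, then $\|u^w-u^v\|_\infty\ge1/(2r)$ and the first term suffices. Otherwise Lemma 4.1 gives

$$|\xi^w-\xi^v|^2\ge\frac{2qr}{D^2}\|u^w-u^v\|_\infty\ge\frac2r\|u^w-u^v\|_\infty .$$

b) Choose orthonormal coordinates in $R^p$ and $\kappa\in(0,1]$ such that $y_p\ge\kappa|y|$ on $P$. Put $\tau=\kappa/(2\sqrt p)$ and

$$y^v=\sigma\big(\xi^v,\ \tau(|u^v|^2+|\xi^v|^2)\big),\qquad\mu^v=(-2\tau\xi^v,\,1).$$

Here $\sigma>0$ is a constant, independent of $l$, such that all $y^v$ lie in $B$. We have $|\mu^v|\le2$ and $\langle\mu^v,\cdot\rangle\ge0$ on $P$. The linear problem

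$$X(u)=\Big\{x\ge0\,\Big|\,\sum_wx_w=1,\ \sum_wx_wu^w=u\Big\},\qquad f(x,u)=\sum_wx_wy^w$$

satisfies (CA) and (BA).

For inner $v$, the expression $\langle\mu^v,y^w-y^v\rangle-2\sigma\tau\langle u^v,u^w-u^v\rangle$ equals $\sigma\tau$ times the left-hand side of (4.2). Taking convex combinations and adding elements of $P$, we obtain

$$\langle\mu^v,y-y^v\rangle-2\sigma\tau\langle u^v,u-u^v\rangle\ge\frac{\sigma\tau}{2r}\|u-u^v\|_\infty\qquad(y\in F(u)). \tag{4.3}$$

c) Suppose that $\#S<(qr)^m$. Then some inner $v$ satisfies $\|s-u^v\|_\infty\ge t/2$ for all $s\in S$. Apply (4.3) at the points of $S$, and average with the weights in (1.2). For every $y\in F_S(u^v)$ this gives

$$\langle\mu^v,y-y^v\rangle\ge\frac{\sigma\tau t}{4r}=\frac{\sigma\tau}{8qr^2}\ge\frac{\sigma\tau}{32D^2}.$$

Since $y^v\in F(u^v)$, it follows that $e(S)\ge\sigma\tau/(64D^2)$.

Choose the largest $l$ for which this last number exceeds $\varepsilon$. Then $D\asymp\varepsilon^{-1/2}$, and $e(S)\le\varepsilon$ forces
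$$\#S\ge(qr)^m\ge(D\sqrt q)^m .$$
In the three cases of (4.1), $\sqrt q$ has order $D^{k/(2m)}$, $D/\log D$ and $D$, respectively. Hence $(D\sqrt q)^m\asymp\Phi(\varepsilon)$. ∎

The lower bound is not peculiar to the formula (1.2).

**Corollary 4.1.** Consider a deterministic method which learns about a problem only by requesting frontiers $W(u)$ at adaptively chosen points of $[-2,2]^m$. Suppose that, for every problem satisfying (CA) and (BA), it returns sets within Hausdorff distance $\varepsilon$ of $F(u)$ for all $u\in U$. For small $\varepsilon$, its worst-case number of requests is $\gtrsim\Phi(\varepsilon)$.

(Proof). Run the method on the problem of Theorem 4.1 for accuracy $2\varepsilon$. Let $S$ consist of the requested points and the vertices of $[-2,2]^m$. Define a second problem with objective $f(x,u)=x$, whose feasible map has as its graph the convex hull of $\bigcup_{s\in S}\{s\}\times Y(s)$.

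The second problem satisfies (CA) and (BA). It has the same frontiers on $S$, because the graph of $Y$ is convex in the first problem. By (2.1), its map $Y+P$ is $F_S$. The method returns the same sets for both problems, so $e(S)\le2\varepsilon$. ∎

**Remark 4.1.** The problem in Theorem 4.1 depends on $\varepsilon$, but a single convex problem attains the same exponent.

Shrink the $l$th family of inner points $(u^v,\xi^v)$ by the factor $s_l=1/(4l^2)$. Translate its parameters by $2(s_1+\dots+s_{l-1})$ along the first axis. These parameters lie in $[0,1]^m$, at distance at least $s_l$ from those of the other families. Hence (4.2) holds for $v$ in the $l$th family and all $w$, with its right-hand side multiplied by $s_l$.

Define $y^v$ as before. Let the graph of $X$ be the closed convex hull of all the points $(u^v,y^v)$, including the $2^m$ outer ones, and let $f(x,u)=x$. Part c) now gives $e(S)\gtrsim l^{-4}D_l^{-2}$ whenever $\#S<(D_l\sqrt q)^m$. For all small $\varepsilon$, this problem therefore requires $\Phi(\varepsilon)$ values, up to a power of $\ell$.

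## 5. The critical number of objectives

Throughout this section $p=2m+1$ and $d=2m$, so the two bounds in Theorem 3.2 coincide. To improve them, we first show that the logarithmic loss in Lemma 4.1 cannot be avoided when $k=2m$.

**Definition 5.1.** A *configuration* is a finite nonempty family $(w^i,x^i)\in R^m\times R^d$, $i\in I$, such that

$$1\le|w^i-w^j|\le|x^i-x^j|^2\qquad(i\ne j).$$

**Lemma 5.1.** If a configuration satisfies $|x^i|\le R$ for all $i$, where $R\ge16$, then $\#I\lesssim R^d/(\log R)^d$.

(Proof). Let $\Omega_r$ be the union of the open balls of radius $r$ about the points $x^i$. Let $\alpha(r)$ be the infimum of $\mathrm{vol}\,\Omega_r/\#I$ over all configurations. The function $\alpha$ is nondecreasing. It is positive for $r\ge1/2$, since the balls of radius $1/2$ are disjoint. It suffices to prove that

$$\alpha(R)\gtrsim(\log R)^d\qquad(R\ge16), \tag{5.1}$$

because $\Omega_R$ lies in a ball of radius $2R$ under the hypothesis of the lemma.

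a) Fix a configuration. For $w\in R^m$ and $z\in R^d$, put

$$\psi_w(z)=\min_{i\in I}\big(8|z-x^i|^2+|w-w^i|\big).$$

Let $i$ attain this minimum. Let $x^j$ be a point nearest to $z$, and put $\rho=|z-x^j|$. Then
$$|w^i-w^j|\le|x^i-x^j|^2\le4|z-x^i|^2 .$$
Comparing the terms $i$ and $j$ in the minimum gives $8|z-x^i|^2\le8\rho^2+4|z-x^i|^2$, so $|z-x^i|^2\le2\rho^2$. Consequently

$$\psi_w(z)\ge\rho^2+|w-w^j|,\qquad|\nabla\psi_w(z)|\le23\rho,$$

the second inequality holding wherever the gradient exists.

In particular, $\psi_w(z)<r^2$ implies $z\in\Omega_r$. For $\rho>0$, the integral $\int_{R^m}\rho\,(\rho^2+|w|)^{-m-1/2}\,dw$ is finite and independent of $\rho$. Fubini's theorem therefore gives

$$\int_{R^m}\int_{\{\psi_w<r^2\}}|\nabla\psi_w|\,\psi_w^{-m-1/2}\,dz\,dw\lesssim\mathrm{vol}\,\Omega_r . \tag{5.2}$$

b) By the coarea formula and the isoperimetric inequality [7], the inner integral is at least a constant times

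$$\int_0^{r^2}s^{-m-1/2}\big(\mathrm{vol}\{\psi_w<s\}\big)^{1-1/d}\,ds .$$

Let $\nu_s(w)$ be the number of indices with $|w-w^i|<s/2$. The set $\{\psi_w<s\}$ contains the balls of radius $\sqrt s/4$ about the corresponding points $x^i$. A nonempty subfamily of a configuration is a configuration, so this set has volume at least $\alpha(\sqrt s/4)\,\nu_s(w)$.

For $s\ge1$, the separation of the $w^i$ gives $\nu_s(w)\lesssim s^m$, and hence $\nu_s(w)^{1-1/d}\gtrsim\nu_s(w)\,s^{-1/2}$. Also $\int\nu_s(w)\,dw\asymp s^m\,\#I$. Inserting these estimates in (5.2) and taking the infimum over configurations, we obtain

$$\alpha(r)\gtrsim\int_1^{r^2}\alpha(\sqrt s/4)^{1-1/d}\,\frac{ds}s .$$

c) Take $r=R^2$ with $R\ge16$, and integrate only over $[16R^2,R^4]$. This gives
$$\alpha(R^2)\gtrsim\alpha(R)^{1-1/d}\log R .$$
Thus $b(R)=\alpha(R)/(\log R)^d$ satisfies $b(R^2)\ge c\,b(R)^{1-1/d}$ for some constant $c>0$. Choose $b_0\in(0,c^d]$ with $b\ge b_0$ on $[16,256]$. Since $b(R)\ge b_0$ implies $b(R^2)\ge b_0$, we get (5.1). ∎

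Write $\Gamma(u,\lambda,z)$ for the function of Definition 2.1 formed with $h=g(\cdot,z)$. The same formula makes sense for every $z\in R^p$, with an infimum in place of the minimum. The next estimate is a form of Glaeser's inequality [8].

**Lemma 5.2.** For all $u\in U$, $\lambda\in R^m$ and $z,z'\in R^p$,

$$\Gamma(u,\lambda,z')\le2\Gamma(u,\lambda,z)+|z-z'|^2 .$$

(Proof). By Lemma 2.1, the function $z\mapsto\inf_{v\in U}(g(v,z)-\langle\lambda,v\rangle)$ is finite and convex. Hence $G=\Gamma(u,\lambda,\cdot)$ is nonnegative, and $G-\frac12|\cdot|^2$ is concave. For fixed $z$ there is thus a vector $b$ such that
$$G(z+\zeta)\le G(z)+\langle b,\zeta\rangle+\tfrac12|\zeta|^2\qquad\text{for all }\zeta .$$
Taking $\zeta=-b$ gives $|b|^2\le2G(z)$. Now use $\langle b,\zeta\rangle\le\frac12|b|^2+\frac12|\zeta|^2$. ∎

**Proposition 5.1.** Apply the completion procedure to the functions $g(\cdot,z)$, $z\in Z$, starting from any $S_0$. For sufficiently small $\varepsilon$ and every $\theta\ge1$,

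$$\#\{j\mid\mathrm{vol}\,C_j\le\theta\varepsilon^m\}\lesssim\theta^m\varepsilon^{-m}\ell^{-2m}.$$

(Proof). Let $z^j$ be the reference point used at step $j$. For a tuple $\boldsymbol\lambda=(\lambda^0,\dots,\lambda^m)$ of points of $\Lambda'$, let $A$ be the matrix with rows $\lambda^a-\lambda^0$, $1\le a\le m$, and put $\Delta=|\det A|$. Define

$$\mathcal T_j=\{\boldsymbol\lambda\in T_j^{\,m+1}\mid\Delta\ge c_0\,\mathrm{vol}\,T_j\}.$$

By (3.1), $T_j$ contains an ellipsoid of comparable volume. By affine invariance, we can therefore fix $c_0=c_0(m)>0$ so that $\mathrm{vol}\,\mathcal T_j\gtrsim(\mathrm{vol}\,T_j)^{m+1}$. Also $\Delta\le m!\,\mathrm{vol}\,T_j$ on $\mathcal T_j$, since the simplex spanned by the tuple lies in $T_j$. Thus

$$\int_{\mathcal T_j}\Delta^{-m-1}\,d\boldsymbol\lambda\gtrsim1 . \tag{5.3}$$

a) Suppose that $\boldsymbol\lambda\in\mathcal T_i\cap\mathcal T_j$, with $i<j$. We prove that

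$$\varepsilon\lesssim|A(u^i-u^j)|\lesssim|z^i-z^j|^2 . \tag{5.4}$$

By (3.3), $z^i\ne z^j$, so $|z^i-z^j|^2\ge\varepsilon$. For every $a$, Lemmas 3.1 and 5.2 give

$$0\le\Gamma(u^j,\lambda^a,z^j)\le\varepsilon/2,\qquad0\le\Gamma(u^i,\lambda^a,z^j)\le\varepsilon+|z^i-z^j|^2 .$$

The second of these values of $\Gamma$ minus the first equals
$$g(u^i,z^j)-g(u^j,z^j)-\langle\lambda^a,u^i-u^j\rangle .$$
Subtracting the same expression for $a=0$ yields $|\langle\lambda^a-\lambda^0,u^i-u^j\rangle|\le3|z^i-z^j|^2$. This is the upper estimate in (5.4).

By (3.2) and Lemma 3.1 (1), we have $u^i-u^j\notin\frac1{8m}(C_j-C_j)$. Hence some $\xi\in\frac\varepsilon4(C_j-C_j)^\circ=T_j-T_j$ satisfies
$$\langle\xi,u^i-u^j\rangle>\frac{\varepsilon}{32m}.$$
Any $m$ vectors of $T_j-T_j$ have determinant at most $m!\,2^m\,\mathrm{vol}\,T_j$ in absolute value. By Cramer's rule, $\xi$ is therefore a combination of the rows of $A$ with coefficients bounded by $m!\,2^m/c_0$. This gives the lower estimate in (5.4).

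b) The sphere $|z|=3$ can be divided into a bounded number of pieces, each having a coordinate projection $\pi$ into $R^d$ with $|\pi z-\pi z'|\gtrsim|z-z'|$. Fix a tuple $\boldsymbol\lambda$ and one piece. Consider the steps $j$ for which $\boldsymbol\lambda\in\mathcal T_j$ and $z^j$ lies in this piece. By (5.4), for suitable constants $c_1$ and $c_2$ the pairs
$$\big(c_1\varepsilon^{-1}Au^j,\ c_2\varepsilon^{-1/2}\pi z^j\big)$$
form a configuration, if there are any. Lemma 5.1, with $R\asymp\varepsilon^{-1/2}$, shows that each tuple belongs to $O(\varepsilon^{-m}\ell^{-2m})$ of the sets $\mathcal T_j$.

c) The tuples with $\Delta\le s$ have measure $O(s)$. To see this, write $\Delta=\eta_1\cdots\eta_m$, where $\eta_a$ is the distance from the $a$th row of $A$ to the span of the preceding rows. Integration in $\lambda^m$ gives the bound $O(s/(\eta_1\cdots\eta_{m-1}))$. For $a<m$, the integral of $1/\eta_a$ in $\lambda^a$ is uniformly bounded, because the span has codimension at least two.

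Summing over dyadic ranges of $\Delta$, we obtain

$$\int_{\{\Delta\ge s\}}\Delta^{-m-1}\,d\boldsymbol\lambda\lesssim s^{-m}. \tag{5.5}$$

If $\mathrm{vol}\,C_j\le\theta\varepsilon^m$, then $\Delta\gtrsim\mathrm{vol}\,T_j\gtrsim1/\theta$ on $\mathcal T_j$. Sum (5.3) over these $j$, and apply b) and (5.5). ∎

**Theorem 5.1.** Let $p=2m+1$, and let $\varepsilon$ be sufficiently small.

(1) If $m=1$, then $N(\varepsilon)\lesssim(\varepsilon\ell)^{-1}$.

(2) If $m\ge2$ and $0<\beta<2m/(m+1)$, then $N(\varepsilon)\lesssim\varepsilon^{-m}\ell^{-\beta}$, with a constant depending also on $\beta$.

(Proof). By Lemma 2.2, the facets require only $O(\varepsilon^{-(m-1)})$ points. In view of Proposition 2.1, it remains to bound the size of a completed set.

For $m=1$, let $S_0$ be a grid containing $\pm1$, with mesh at most $\varepsilon\ell$ and with $O((\varepsilon\ell)^{-1})$ points. Each $C_j$ is an interval missing $S_0$, so its length is at most $\varepsilon\ell$. Proposition 5.1 with $\theta=\ell$ bounds the number of steps by $O((\varepsilon\ell)^{-1})$.

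For $m\ge2$, put $\gamma=2-\beta/m$, so that $\gamma>\beta$. Choose $S_0$ by Lemma 3.2, with
$$M=\lceil\varepsilon^{-m}\ell^{-\beta}\rceil,\qquad\delta=\ell^\gamma\varepsilon^m .$$
Here $L=\#Z\lesssim\varepsilon^{-m}$. The number of steps with $\mathrm{vol}\,C_j\ge\delta$ is therefore at most a constant times

$$\varepsilon^{-m}\ell^\beta\exp\big(-\ell^{\gamma-\beta}/(2\cdot8^m)\big)\lesssim\varepsilon^{-m}\ell^{-\beta}.$$

By Proposition 5.1, the number of other steps is $O(\ell^{m\gamma-2m}\varepsilon^{-m})=O(\varepsilon^{-m}\ell^{-\beta})$. ∎

Theorems 3.2, 4.1 and 5.1 together give the result announced in Section 1.

**Theorem 5.2.** Let $m,p\ge1$ be arbitrary, and let $P\subset R^p$ be a pointed closed convex cone. For the class of problems satisfying (CA) and (BA), the following hold as $\varepsilon\to0$.

(1) If $p\le2m$, then $N(\varepsilon)\asymp\varepsilon^{-(2m+p-1)/4}$.

(2) If $p\ge2m+2$, then $N(\varepsilon)\asymp\varepsilon^{-m}$.

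(3) If $m=1$ and $p=3$, then $N(\varepsilon)\asymp(\varepsilon\log(1/\varepsilon))^{-1}$.

(4) If $m\ge2$ and $p=2m+1$, then $\varepsilon^{-m}\ell^{-m}\lesssim N(\varepsilon)\lesssim\varepsilon^{-m}\ell^{-\beta}$ for each $\beta<2m/(m+1)$, with the upper constant depending on $\beta$.

In particular, a uniform grid has the optimal worst-case order if and only if $p\ge2m+2$.

**Remark 5.1.** The cone $P=\{0\}$ is allowed. In that case the theorem concerns the approximation of a compact convex set in $R^{m+p}$, satisfying (BA), by the convex hull of parallel $p$-dimensional sections. The error is measured section by section over $U$. For example, $O(\varepsilon^{-3/4})$ parallel planar sections suffice in $R^3$, and this order is sharp.

## 6. Conclusion

Under convexity and uniform boundedness, the worst-case number of frontiers needed to interpolate the perturbation map has exponent

$$\min\Big\{m,\ \frac m2+\frac{p-1}4\Big\},$$

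whatever the ordering cone. The saving comes from the fact that $L$ convex functions can share their interpolation points at a cost of only $\sqrt L$ times that of one function. The order is exact for every number of objectives when $m=1$, and for every $p\ne2m+1$ in general.

Two questions remain. One is the power of the logarithm when $m\ge2$ and $p=2m+1$. The other concerns the selection of the parameters. The upper bounds count the frontiers used, and do not count the work of choosing them. We do not know whether a method that sees only the frontiers it requests can attain the lower bound of Corollary 4.1 in all cases.

## References

[1] N. Alon and J.H. Spencer, *The Probabilistic Method*, 4th edition, Wiley, Hoboken (2016).

[2] S. Arya, G.D. da Fonseca and D.M. Mount, "Optimal area-sensitive bounds for polytope approximation", arXiv:2306.15648 (2023).

[3] A. Bemporad and C. Filippi, "An algorithm for approximate multiparametric convex programming", *Computational Optimization and Applications*, Vol. 35, pp. 87-108 (2006).

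[4] E.M. Bronshtein and L.D. Ivanov, "The approximation of convex sets by polyhedra", *Siberian Mathematical Journal*, Vol. 16, pp. 852-853 (1975).

[5] R.M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries", *Journal of Approximation Theory*, Vol. 10, pp. 227-236 (1974).

[6] N. Dyn, E. Farkhi and A. Mokhov, *Approximation of Set-Valued Functions*, Imperial College Press, London (2014).

[7] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton (1992).

[8] G. Glaeser, "Racine carrée d'une fonction différentiable", *Annales de l'Institut Fourier*, Vol. 13, pp. 203-210 (1963).

[9] F. John, "Extremum problems with inequalities as subsidiary conditions", in *Studies and Essays Presented to R. Courant*, Interscience, New York, pp. 187-204 (1948).

[10] A. Löhne, B. Rudloff and F. Ulus, "Primal and dual approximation algorithms for convex vector optimization problems", *Journal of Global Optimization*, Vol. 60, pp. 713-736 (2014).

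[11] D. Pavlica and L. Zajíček, "On the directions of segments and r-dimensional balls on a convex surface", *Journal of Convex Analysis*, Vol. 14, pp. 149-167 (2007).

[12] G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions", *Computing*, Vol. 48, pp. 337-361 (1992).

[13] T. Tanino, "Stability and sensitivity analysis in convex vector optimization", Working Paper WP-86-15, International Institute for Applied Systems Analysis (1986).

[14] H. Whitney, "A function not constant on a connected set of critical points", *Duke Mathematical Journal*, Vol. 1, pp. 514-517 (1935).

[15] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings", *Mathematische Annalen*, Vol. 264, pp. 495-515 (1983).
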